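# Convergence of K-SVD with a known support is undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionary learning algorithms can stall for a long time before reaching a global optimum, even when the support of the decomposition is given. This work asks whether one can tell if such a plateau will end. For K-SVD the answer is no. We build one noiseless training set in dimension 5, with at most two atoms per signal, on which K-SVD simulates a universal counter machine. Each input of the machine corresponds to an open set of initial dictionaries. If the machine halts, the error tends to zero. Otherwise the SNR stays below 5 dB and the dictionary never converges, although the sub-dictionaries and the coefficient matrix remain well conditioned. MOD always converges under the same conditioning. It follows that the plateaus of K-SVD have no computable length bound, and that its recovery rate from a Gaussian initialization can be a noncomputable number.**

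***Index Terms*—Dictionary learning, K-SVD, Convergence, Undecidability**

## I. Introduction

Dictionaries for sparse representations are commonly learnt by alternating methods such as the Method of Optimal Directions (MOD) [2] and K-SVD [3]. Mailhé and Plumbley [1] compared these methods when the support is known, and proved that K-SVD has fewer fixed points. In their experiments the SNR sometimes stalled for a long time before a global optimum was found, and they remarked that detecting convergence looks difficult. We ask whether it is possible at all. Given the data, the support and the initial dictionary, can one decide whether K-SVD will ever leave a plateau?

Our main result is that one cannot, even for a fixed noiseless training set with at most two atoms per signal. This sparsity is the smallest possible, since with one atom per signal K-SVD reaches a global minimum in one iteration. The construction also shows that K-SVD can fail to converge from an open set of initial dictionaries, with no loss of conditioning.

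Convergence from suitable initializations is known for MOD and an approximate K-SVD under random models [4], [5]. With a known support, Dai, Xu and Wang [6] and Zhao et al. [7] traced failures to singular sub-dictionaries. Our runs stay away from those singularities. Matrix factorization with prescribed supports [8] and dictionary learning [9] are NP-hard. Our instance has an explicit solution, and the difficulty lies in predicting the algorithm.

For specially designed objectives, block coordinate descent can cycle [10], [11], and its computability has been studied in [12]. Predicting $k$-means or online gradient descent is PSPACE-hard [13], [14]. We know of no earlier undecidability result for K-SVD, nor of a well conditioned run that fails to converge.

Two ideas are borrowed. Cycling through nearly tied block minimizers goes back to Powell [10]. Simulating Minsky's machines [15] by quantities that drift at switchable rates is familiar from hybrid automata [16], and a similar device appears in The Waterfall Model [17].

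## II. Problem and algorithms

### A. Problem formulation

Let $Y$ be a $D\times N$ training matrix and $\Gamma\in\{0,1\}^{M\times N}$ a support. We write $\varphi_m$ for the columns of the dictionary $\Phi$, $x^m$ for the rows of the coefficient matrix $X$, and $R=Y-\Phi X$.

**Problem 1** (Dictionary learning with a known support [1])**.** *Minimize $f(\Phi,X)=\|Y-\Phi X\|_F^2$ subject to $\|\varphi_m\|=1$ for all $m$ and $\operatorname{supp}X\subseteq\operatorname{supp}\Gamma$.*

The data are *noiseless* if the minimum is $0$. The SNR is $10\log_{10}(\|Y\|_F^2/f)$.

### B. Algorithms

We use Algorithms 2 and 3 of [1], in exact arithmetic. Iteration $t=0,1,\dots$ starts from $\Phi_t$. It first computes the least-squares coefficients $X_t$ by applying to each signal the pseudo-inverse of its sub-dictionary.

MOD then obtains $\Phi_{t+1}$ by normalizing the columns of $YX_t^+$.

K-SVD instead visits $m=1,\dots,M$ in order. Let $E$ be the current matrix $R+\varphi_mx^m$, restricted to the signals whose support contains $m$. The atom $\varphi_m$ is replaced by a unit principal eigenvector of
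$$G=EE^T,$$
and its coefficients by $\varphi_m^TE$.

The signs of the atoms play no role, so convergence is always meant up to signs. We write $f_t=f(\Phi_t,X_t)$. A run is *well conditioned* if the sub-dictionaries of $\Phi_t$ have full column rank, $X_t$ has full row rank, and their smallest singular values are bounded away from zero uniformly in $t$. The coefficients are then bounded.

## III. Convergence of well conditioned runs

We first identify the only way in which a well conditioned run can fail to converge. This is a standard use of the Łojasiewicz inequality, included for comparison.

**Theorem 1.** *Every well conditioned run of MOD converges to a fixed point. The same holds for K-SVD if the gap between the two largest eigenvalues of $G$ is bounded away from zero over all atom updates.*

*Proof:* We use [18, Theorem 3.2]. It states that a bounded sequence $z_t$ converges if, for an analytic function $f$ and some $c>0$,
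$$f(z_t)-f(z_{t+1})\ge c\,\|\nabla f(z_t)\|\,\|z_{t+1}-z_t\|,$$
and $f(z_{t+1})=f(z_t)$ implies $z_{t+1}=z_t$.

Take $z_t=(\Phi_t,X_t)$. The gradient in the free coefficients vanishes there, and the gradient in $\Phi$ is $-2R_tX_t^T$. Along a well conditioned run, $X_t$ is a Lipschitz function of $\Phi_t$. It therefore suffices to find numbers $\Delta_t$ and constants $c,C>0$ with
$$f_t-f_{t+1}\ge c\Delta_t^2,\qquad \|R_tX_t^T\|_F+\|\Phi_{t+1}-\Phi_t\|_F\le C\Delta_t. \tag{1}$$

For MOD, put $F=YX_t^+-\Phi_t$ and $\Delta_t=\|F\|_F$. The decrease is at least $\|FX_t\|_F^2$. Moreover $R_tX_t^T=FX_tX_t^T$ and $\|\Phi_{t+1}-\Phi_t\|_F\le2\Delta_t$. This gives (1).

For K-SVD, consider an update $(\varphi,x)\to(\varphi',x')$ with $\langle\varphi,\varphi'\rangle\ge0$ and gap at least $c_0$. It decreases $f$ by
$$\lambda_{\max}(G)-\varphi^TG\varphi+\|x-\varphi^TE\|^2\ \ge\ \tfrac{c_0}{2}\|\varphi'-\varphi\|^2+\|x-\varphi^TE\|^2 .$$
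Also $\|x'-x\|\le\|x-\varphi^TE\|+\|E\|\|\varphi'-\varphi\|$, and $E$ is bounded. Let $\Delta_t$ be the sum of $\|\varphi'-\varphi\|+\|x'-x\|$ over the iteration. The first part of (1) follows. The second follows because $Rx^{mT}$ is a polynomial in bounded variables that vanishes just after atom $m$ is updated.

In both cases $\Delta_t\to0$ and the iteration is continuous at the limit, which is therefore fixed. ■

## IV. The K-SVD update with two atoms per signal

From now on every support has one or two atoms. A signal with one atom is *private*. The two atoms of any other signal are *partners*.

Signals carry rational weights $w\ge0$, so that $G=\sum wvv^T$ over the columns $v$ of $E$. Weights are realized by clearing denominators and repeating signals. The common factor this introduces changes neither the atoms nor the SNR.

A unit vector has *tilt* $\theta$ from a unit vector $e$ if it is proportional to $e+\theta$ with $\theta\perp e$.

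In the next two lemmas, $\varphi$ is an atom about to be updated and $y$ is one of its signals, of unit norm and not private. The partner has value $p_0$ at the start of the iteration and current value $p$.

**Lemma 1.** *If $\varphi$ and $p_0$ are independent, then the column of $E$ associated with $y$ is*
$$v=(I-pp^T)y+x\langle p,\varphi\rangle p,\qquad x=\frac{\langle\varphi,(I-p_0p_0^T)y\rangle}{1-\langle\varphi,p_0\rangle^2}.$$

*Proof:* The number $x$ is the least-squares coefficient of $\varphi$, which has not changed yet. The current coefficient of the partner is $x'=\langle p,y-x\varphi\rangle$. This is a normal equation if the partner has not been updated, and the K-SVD coefficient rule if it has. Finally $v=y-x'p$. ■

**Lemma 2.** *Let $\delta$ be small.*

*(a) If $\varphi$ has tilt $\theta$ from $y$, with $\|\theta\|\le\delta$ and $|\langle p_0,y\rangle|\le\delta$, then $v=y+pp^T\theta+O(\delta\|\theta\|)$.*

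*(b) If $p$ and $p_0$ have tilts $\theta$ and $\theta_0$ from $y$, both of norm at most $\delta$, and $|\langle\varphi,y\rangle|\le\delta$, then $v=-\theta+O(\delta^2)$.*

*Proof:* In case (a), the least-squares coefficient $x_0$ of $p_0$ is $O(\|\theta\|)$. Hence $x\varphi=\varphi\varphi^T(y-x_0p_0)=y+\theta+O(\delta\|\theta\|)$. Substitute this in $v=y+pp^T(x\varphi-y)$.

In case (b), both $x$ and $\langle p,\varphi\rangle$ are $O(\delta)$, and $(I-pp^T)y=-\theta+O(\delta^2)$. ■

We will locate eigenvectors with the usual Schur complement.

**Lemma 3.** *Write a symmetric matrix $G$ in blocks with respect to $\Pi\oplus\Pi^\perp$. Assume that its largest eigenvalue $\mu$ exceeds that of $G_{22}$. Then its principal eigenvectors are the vectors $\big(z,(\mu I-G_{22})^{-1}G_{21}z\big)$, where $z$ is a principal eigenvector of*
$$S=G_{11}+G_{12}(\mu I-G_{22})^{-1}G_{21}.$$

*Proof:* The matrix $\mu I-S$ is a Schur complement of $\mu I-G\succeq0$, so it is positive semidefinite. Block elimination gives the stated correspondence between their kernels. ■

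**Lemma 4.** *Let an atom have tilt $\theta$ from $e$, with $\|\theta\|\le\delta$. Assume that its signals equal to $e$ have total weight $w_0>0$, that their partners satisfy $|\langle p_0,e\rangle|,|\langle p,e\rangle|\le\delta$, and that its other columns have norm at most $\delta'$. For small $\delta$ and $\delta'$, the principal eigenvalue is simple and the new tilt is*
$$\theta'=\frac1{w_0}\sum w\,pp^T\theta+O(\delta\|\theta\|+\delta'^2),$$
*where the sum runs over its non-private signals equal to $e$.*

*Proof:* Take $\Pi=\operatorname{span}(e)$. Lemma 2(a) gives $G_{21}=\sum wpp^T\theta+O(\delta\|\theta\|+\delta'^2)$ and $G=w_0ee^T+O(\|\theta\|+\delta'^2)$. Apply Lemma 3. ■

These lemmas describe two mechanisms. By Lemma 4, a partner lying along the tilt of an atom slows the decay of that tilt, so it can *write* to it. By Lemma 2(b), the tilt adds $w\theta\theta^T$ to the matrix $G$ of the partner. A partner with two tied positions can therefore *read* it.

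The difficulty is that every shared signal does both. We will separate the two effects through the order of the updates, which makes a tilt large when its readers are updated and small when its writers are.

## V. A training set that encodes a counter machine

### A. Counter machines

A two-counter machine has finitely many states, including an initial state $q_0$ and a different halting state. Each of its finitely many transitions $g$ has a source, a target, a guard and an increment in $\{-1,0,1\}^2$. The guard is "true", "$u_l=0$" or "$u_l>0$", where $u=(u_1,u_2)\in\mathbb N^2$ holds the counters.

No transition leaves the halting state. From any other state, exactly one transition has its guard satisfied, and it keeps the counters nonnegative. By adding an unreachable state, we may assume that some transition $g_{-1}$ has target $q_0$.

By Minsky's theorem [15, Ch. 14], there is such a machine for which the set of halting inputs $u$ is undecidable.

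One step of the machine will take two iterations, with *phases* $\pi=0,1$. A *label* is a pair $\lambda=(g,\pi)$. Let $Q\ge2$ be the number of labels, and fix a rational $r>1$ with
$$Q(r-1/r)\le1/200. \tag{2}$$

Let $J$ consist of all pairs $(q,\pi)$ and three more indices $0,1,2$. The *code* $s(q,\pi,u)\in\mathbb Q^J$ has entries
$$s_{(q,\pi)}=r,\qquad s_1=r^{-u_1},\qquad s_2=r^{-u_2},$$
and all other entries equal to 1.

We test codes with diagonal forms $\ell(s)=\sum_j\ell_js_j^2$. Put
$$I_{q,\pi}=\frac{s_{(q,\pi)}^2-s_0^2}{r^2-1},\qquad Z_l=s_l^2-\frac{1+r^{-2}}2s_0^2\quad(l=1,2).$$
On codes, $I_{q,\pi}$ is the indicator of $(q,\pi)$. The form $Z_l$ is positive exactly when $u_l=0$, and $(1-r^{-2})/2\le|Z_l|\le1$.

Let $Z_g$ be $s_0^2$, $Z_l$ or $-Z_l$ for the three kinds of guard respectively. For $g$ with source $q$, define
$$\ell^{(g,\pi)}=\frac{4\,(2I_{q,\pi}-2s_0^2+Z_g)}{1-r^{-2}},\qquad\text{and let}\qquad \ell^*=2\sum_{q'}(I_{q',0}-I_{q',1}). \tag{3}$$
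On a code, $\ell^{(g,\pi)}\ge2$ if the phase is $\pi$ and $g$ is the enabled transition. Otherwise $\ell^{(g,\pi)}\le-2$. The form $\ell^*$ equals $2$ in phase 0 and $-2$ in phase 1.

Let $L\ge1$ be the sum of the absolute values of all coefficients of all the forms (3).

If $g$ goes from $q$ to $q'$ and changes $u$ to $u'$, put
$$R_j(g,0)=\frac{s_j(q,1,u)}{s_j(q,0,u)},\qquad R_j(g,1)=\frac{s_j(q',0,u')}{s_j(q,1,u)}.$$
These ratios lie in $\{1/r,1,r\}$ and do not depend on $u$. The first depends on $g$ only through its source.

### B. Atoms

Let $D\ge5$, with standard basis $e_0,\dots,e_{D-1}$. We use three *families*. Family $i$ has an on axis and an off axis, which span a plane $\Pi_i$.

| Family | On axis | Off axis |
|---|---|---|
| 1 | $e_1$ | $e_2$ |
| 2 | $e_2$ | $e_3$ |
| 3 | $e_1$ | $e_3$ |

Each of $e_1,e_2,e_3$ lies in exactly two of the planes. There are four kinds of atoms.

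- *Switches.* Each family has one *labelled switch* $c$ for each label $\lambda$, with form $\ell^c=\ell^\lambda$. Family 1 has one more switch, the *clock* $c_*$, with form $\ell^*$.
- *Registers.* Family $i$ has a register $a=(i,\sigma,j)$ for each $\sigma=\pm1$ and $j\in J$. Its *axis* $e_{k(a)}$ is the on axis of the family if $\sigma=1$, and the off axis otherwise. Its *readers* are the switches of family $i$. Its *writers* are the labelled switches of the other family whose plane contains $e_{k(a)}$.
- *Anchors* $b_1,b_2,b_3$.
- *Latches* $d_1,d_2$.

The latches are updated first. Then come the switches of family 1, the registers of family 1, the switches of family 2, and so on. The anchors come last. We use the same letter for an atom and its value.

A family *displays* the label $(g,\pi)$ if the switch with that label is on and its other labelled switches are off. For family 1 we also require the clock to be on when $\pi=0$ and off when $\pi=1$.

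### C. Signals

Put $H_1=6Q-1$ and $H_2=3Q-1$. The training set is as follows.

| For each | Signal | Support | Weight |
|---|---|---|---|
| $k=1,2,3$ | $e_k$ | $\{b_k\}$ | $1$ |
| labelled switch $c$ | its on axis $e_k$ | $\{c,d_k\}$ | $3$ |
| labelled switch $c$ | its off axis | $\{c\}$ | $3$ |
| $k=1,2$ | $e_k$ | $\{c_*,d_k\}$ | $1$ |
| $k=1,2$ | $e_4$ | $\{c_*,d_k\}$ | $H_k$ |
| register $a$, with $p$ a reader, a writer or $b_{k(a)}$ | $e_0$ | $\{a,p\}$ | $\nu w_{ap}$ |
| register $a$ | $e_0$ | $\{a\}$ | $\nu(W-\sum_pw_{ap})$ |

The numbers $w_{ap}$ and $W$ are defined below, and $\nu=1/(6|J|W)$. The total weight is $\|Y\|_F^2=27Q+4$.

Let $\Phi^*$ be the dictionary with every register at $e_0$, every labelled switch on its off axis, $c_*=e_4$, $b_k=e_k$ and $d_k=e_k$. Every signal equals an atom of $\Phi^*$ in its support, so the data are noiseless.

### D. Weights

Fix a register $a=(i,\sigma,j)$. A reader $c$ gets the weight
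$$w_{ac}=\max(\sigma\ell^c_j,0).$$
The total reading weight of any register, and of any switch, is at most $L$.

Readers also affect the decay of the tilt, and the writers must compensate for this. Let $h_a(\lambda)\in[0,L]$ be the total weight of the readers that lie on $e_{k(a)}$ when family $i$ displays $\lambda$. For a large integer $A$, define
$$\beta_a(g)=1+\frac{h_a(g,0)}{AR_j(g,0)},\qquad V_a(g,0)=AR_j(g,0),\qquad V_a(g,1)=\frac{AR_j(g,1)}{\beta_a(g)}-h_a(g,1). \tag{4}$$

Let $i'$ be the family of the writers. If $i'<i$, put $\tilde V_a=V_a$. If $i'>i$, the writers are one iteration late when $a$ is updated, so we put
$$\tilde V_a(g,0)=V_a(g,1),\qquad \tilde V_a(g,1)=V_a(g',0).$$
Here $g'$ is any transition leaving the target of $g$, and the choice does not matter. If there is none, put $\tilde V_a(g,1)=A$.

Write $b=b_{k(a)}$, and let $c_\lambda$ be the writer with label $\lambda$.

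- If $e_{k(a)}$ is the on axis of family $i'$, set $w_{ac_\lambda}=\tilde V_a(\lambda)-\min\tilde V_a$ and $w_{ab}=\min\tilde V_a$.
- If it is the off axis, set $w_{ac_\lambda}=\max\tilde V_a-\tilde V_a(\lambda)$ and $w_{ab}=\max\tilde V_a-\sum_\lambda w_{ac_\lambda}$.

In both cases, when family $i'$ displays $\lambda$, the anchor and the writers lying on $e_{k(a)}$ have total weight $\tilde V_a(\lambda)$.

As $A\to\infty$, each $\beta_a(g)$ tends to 1 and each $\tilde V_a(\lambda)/A$ tends to $1/r$, $1$ or $r$. Put $\kappa=1/(1000L)$. By (2), we can fix $A\ge64L/\kappa$ so that, for all $a$ and $g$,
$$\sum_{c\text{ writer}}w_{ac}\le\frac A{100},\qquad w_{ab}\ge\frac A2,\qquad\sum_pw_{ap}\le2A,\qquad Lr^2\big(\beta_a(g)^2-1\big)\le\frac12. \tag{5}$$
Finally, let $L'$ be the sum of all writing weights. Fix an integer $\omega\ge10$ with $\omega^2\ge1000L'$, and put $W=\omega^3A$.

### E. The nominal run

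Fix an input $u$. Let $(q_n,u^{(n)})$ be the configuration of the machine after $n$ steps, $g_n$ the transition it takes next, and $T\le\infty$ its halting time.

We first describe an idealized run. Each switch $c$ has a nominal position $\bar c$, which is one of its two axes. The nominal position of $b_k$ is $e_k$. Each register has a nominal amplitude $s_a>0$.

Initially all families display $(g_{-1},1)$, and $s_a=s_j(q_0,0,u)$ for $a=(i,\sigma,j)$. In each iteration the following rules are applied in the update order.

- A switch $c$ goes on if $\Delta_c=\sum_{a\text{ read by }c}\sigma(a)\,w_{ac}\,s_a^2$ is positive, and off otherwise.
- The amplitude $s_a$ is multiplied by $A_a/A$, where $A_a$ is the sum of $w_{ap}$ over the partners whose current nominal position is $e_{k(a)}$.

By (5), $A/2\le A_a\le2A$.

**Lemma 5.** *In iteration $2n+\pi<2T$, every family moves to the display $(g_n,\pi)$. If $T<\infty$, then in iteration $2T$ all labelled switches go off and the clock goes on. Throughout these iterations, $|\Delta_c|\ge3/2$ and $s_a\le3$.*

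*Proof:* Assume that at the start of iteration $2n$ all families display $(g_{n-1},1)$ and $s_a=s_j(q_n,0,u^{(n)})$. This holds for $n=0$.

A switch is updated before the registers it reads, so $\Delta_c=\ell^c(s(q_n,0,u^{(n)}))$. The properties of (3) give the stated positions, including when $n=T$.

Let $n<T$. The definition of $\tilde V_a$ gives
$$A_a=V_a(g_n,0)+h_a(g_n,0)=AR_j(g_n,0)\beta_a(g_n).$$
The amplitude thus becomes $\beta_a(g_n)\,s_j(q_n,1,u^{(n)})$.

In iteration $2n+1$, the last bound in (5) shows that $\Delta_c$ is within $1/2$ of $\ell^c(s(q_n,1,u^{(n)}))$. So every family moves to $(g_n,1)$. Then $A_a=AR_j(g_n,1)/\beta_a(g_n)$ by (4), and the amplitude becomes $s_j(q_{n+1},0,u^{(n+1)})$.

This closes the induction. Every amplitude is a code entry times a factor of at most 2, so it is at most $2r\le3$. ■

Call an axis of a switch *shared* if the corresponding signal has a latch in its support. These are the on axes of the labelled switches and both axes of the clock. Since the phases alternate, Lemma 5 implies that

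$$\text{no switch is on the same shared axis before and after its update.} \tag{6}$$

## VI. Behavior of K-SVD on this training set

### A. The plateau

For a small rational $\gamma_0>0$, put
$$\gamma_t=2^{-t}\gamma_0,\qquad\varepsilon_t=\omega^{-3t}\gamma_0^4\le\gamma_t^4.$$
We abbreviate $\gamma=\gamma_t$ and $\varepsilon=\varepsilon_t$. A dictionary satisfies *condition $C_t$* if the following hold, with the nominal values taken at the start of iteration $t$.

1. Each latch has a tilt $\tau$ from $e_4$ with $\|\tau\|<\gamma^2\varepsilon$ and $|\langle\bar c_*,\tau\rangle|<\gamma^4\varepsilon$.
2. Each switch of family $i$ satisfies $\|c-\bar c\|<\gamma^3$ and $\operatorname{dist}(c,\Pi_i)<\gamma^2\varepsilon$.
3. Each register of family $i$ has a tilt from $e_0$ of the form
$$\theta_a=\varepsilon\omega^{-i}\rho_as_a\,(e_{k(a)}+\xi_a),\qquad\xi_a\perp e_0,e_{k(a)}.$$
Here $|\rho_a-1|<2\gamma_0-\gamma$ and $\|\xi_a\|<\gamma^3$, and the projection of $\xi_a$ on $\Pi_i$ has norm less than $\kappa\gamma^3$.
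4. Each anchor $b_k$ has a tilt from $e_k$ of norm less than $\varepsilon$.

For small $\gamma_0$, item 3 gives $\|\theta_a\|\le4\varepsilon\omega^{-i}<\varepsilon$.

The constants in $O(\cdot)$ below depend on the training set, and hence on $\omega$. They do not depend on $u$, $t$ or $\gamma_0$.

**Lemma 6.** *If $\gamma_0$ is small enough, then for every input and every $t\le2T$, one K-SVD iteration maps a dictionary satisfying $C_t$ to one satisfying $C_{t+1}$. All principal eigenvalues in this iteration are simple.*

*Proof:* We argue by induction along the update order. Atoms already updated satisfy their part of $C_{t+1}$, and the others satisfy their part of $C_t$. A prime denotes a new value.

*1) Latches.* Let $d=d_k$ and $H=H_k$, and take blocks with respect to $\Pi=\operatorname{span}(e_4)$. No partner of $d$ has been updated yet. By Lemma 2(a), the column of the signal $e_4$ is
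$$e_4+\langle\bar c_*,\tau\rangle\bar c_*+O(\gamma^5\varepsilon).$$

Every other signal of $d$ equals $e_k$ and has a switch $c$ as partner. In Lemma 1, both $x$ and $\langle c,d\rangle$ are $O(\gamma^2\varepsilon)$. The column is therefore $(I-cc^T)e_k+O(\gamma^4\varepsilon^2)$, and its $e_4$ entry is $-\langle c,e_4\rangle\langle c,e_k\rangle+O(\gamma^4\varepsilon^2)$.

Since $\bar c$ is a basis vector, one of $\langle c,e_k\rangle$ and $(I-cc^T)e_k$ is $O(\gamma^3)$. Such a column thus contributes $O(\gamma^5\varepsilon)$ to $G_{21}$. Hence
$$G=He_4e_4^T+Ue_ke_k^T+O(\gamma^3),\qquad G_{21}=H\langle\bar c_*,\tau\rangle\bar c_*+O(\gamma^5\varepsilon), \tag{7}$$
where $U$ is the total weight of the signals $e_k$ of $d$ whose switch has $\bar c\ne e_k$.

The labelled switches account for a total weight of $H+1$, and the clock for 1. At least one of those labelled switches is on, so $U\le H-1$. Lemma 3 gives
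$$\tau'=H\langle\bar c_*,\tau\rangle\,(HI-Ue_ke_k^T)^{-1}\bar c_*+O(\gamma^5\varepsilon).$$
The first term is an $O(\gamma^4\varepsilon)$ multiple of $\bar c_*$, and the next position $\bar c_*'$ of the clock is orthogonal to $\bar c_*$. Therefore
$$\|\tau'\|=O(\gamma^4\varepsilon),\qquad\langle\bar c_*',\tau'\rangle=O(\gamma^5\varepsilon). \tag{8}$$
For small $\gamma_0$ this gives item 1 of $C_{t+1}$.

*2) Switches.* Let $c$ belong to family $i$, and take blocks with respect to $\Pi_i$. The signals on its two axes have the same weight $\Lambda\in\{1,3\}$.

If the signal on the axis $e_k$ is private, its column is $e_k$, and we put $\alpha_k=0$. If it is shared, Lemma 1 gives the column $e_k+\alpha_kd_k'$, where
$$\alpha_k=x\langle d_k',c\rangle-\langle d_k',e_k\rangle,\qquad x=\langle c,e_k\rangle+O(\gamma^4\varepsilon^2).$$
In all cases $\alpha_k=O(\gamma^2\varepsilon)$. If $e_k$ is the new nominal position $\bar c'$, then by (6) its signal is private or $x=O(\gamma^3)$. For that axis, (8) gives $\alpha_k=O(\gamma^4\varepsilon)$.

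By Lemma 2(b), a register $a$ with current tilt $\theta_a$ gives the column $-\theta_a+O(\varepsilon^2)$. The signals $e_4$ of the clock give columns of size $O(\gamma^2\varepsilon)$.

Let $B$ be the compression of $\sum_aw_{ac}\theta_a\theta_a^T$ to $\Pi_i$. Using $\varepsilon\le\gamma^4$, we get
$$G_{11}=\Lambda I+\nu B+O(\gamma^4\varepsilon^2),\quad G_{21}=O(\gamma^2\varepsilon),\quad G_{21}\bar c'=O(\gamma^4\varepsilon),\quad G_{22}=O(\varepsilon^2).$$
The matrix of Lemma 3 is thus
$$S=\Lambda I+\nu B+O(\gamma^4\varepsilon^2).$$

Put $\zeta=\varepsilon\omega^{-i}$. The registers read by $c$ have not been updated yet. They contribute $\zeta^2(\Delta_c+O(\gamma_0))$ to the difference between the on and off diagonal entries of $B$. Their contribution to the off-diagonal entry has modulus at most $16L\kappa\gamma^3\zeta^2=0.016\,\gamma^3\zeta^2$.

A register written by $c$ belongs to a family $i''\ne i$. If $i''>i$, its tilt is at most $4\varepsilon\omega^{-i''}$. If $i''<i$, it has been updated and its tilt is at most $4\varepsilon\omega^{-3-i''}$. Both bounds are at most $4\zeta/\omega$.

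The axes of these registers lie in $\Pi_i$. Together they contribute at most $16L'\zeta^2/\omega^2\le0.016\,\zeta^2$ to the diagonal difference, and at most $0.016\,\gamma^3\zeta^2$ to the off-diagonal entry.

Since $|\Delta_c|\ge3/2$, the diagonal difference of $S$ has the sign of $\Delta_c$ and modulus at least $\nu\zeta^2$. Its off-diagonal entry has modulus at most $(0.032+O(\gamma))\gamma^3\nu\zeta^2$.

The principal eigenvalue of the $2\times2$ matrix $S$ is therefore simple. The angle between its eigenvector and $\bar c'$ is at most the ratio of these two quantities, hence at most $\gamma^3/25$. Lemma 3 now gives
$$\operatorname{dist}(c',\Pi_i)=O(\gamma^4\varepsilon),\qquad\|c'-\bar c'\|\le\gamma^3/25+O(\gamma^4\varepsilon)<\gamma^3/8.$$
This gives item 2.

*3) Registers.* Let $a$ belong to family $i$ and have axis $e_k$. Lemma 4, with $\delta=\varepsilon$ and $\delta'=0$, gives
$$\theta_a'=\frac1W\sum_pw_{ap}\,pp^T\theta_a+O(\varepsilon\|\theta_a\|).$$
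The error is relative to $\|\theta_a\|$, so the estimate is uniform in the counter values.

For the anchor, $pp^T(e_k+\xi_a)=e_k+O(\gamma^4)$. For a switch whose axes are $e_k$ and $e_l$, checking its two nominal positions gives
$$pp^T(e_k+\xi_a)=\mathbf 1_{\{\bar p=e_k\}}\,e_k+\eta_pe_l+O(\gamma^4),\qquad|\eta_p|\le2\gamma^3.$$
For a reader, $e_l$ lies in $\Pi_i$. For a writer, $e_l$ is orthogonal to $\Pi_i$. This is the reason for using three different planes.

The weighted sum of these vectors has $e_k$ entry $A_a+O(\gamma^4)$. Since $W=\omega^3A$, the new tilt has the form required by $C_{t+1}$, with $\rho_a'=\rho_a(1+O(\gamma^4))$. Thus $|\rho_a'-1|<2\gamma_0-\gamma/2$.

By (5), the component of $\xi_a'$ in $\Pi_i$ has norm at most
$$4L\gamma^3/A+O(\gamma^4)\le\kappa\gamma^3/16+O(\gamma^4)<\kappa\gamma^3/8.$$
Its remaining component has norm at most $\gamma^3/25+O(\gamma^4)$, so $\|\xi_a'\|<\gamma^3/8$. This gives item 3.

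*4) Anchors.* By Lemma 2(b), the non-private columns of an anchor are $O(\varepsilon)$. Its new tilt is $O(\varepsilon^2)$ by Lemma 4, which gives item 4. ■

### B. The end of the plateau

**Lemma 7.** *If $T<\infty$ and $\Phi_{2T+1}$ satisfies $C_{2T+1}$, then $\Phi_{2T+2}=\Phi^*+O(\gamma_{2T+1}^3)$. All principal eigenvalues in this iteration are simple.*

*Proof:* The first estimate in (7) still holds. All labelled switches are now off, so $U\ge H_k+1$ and $d_k'=e_k+O(\gamma^3)$.

Consider a switch $c$. By Lemma 1, a signal $e_k$ shared with $d_k$ now has the column $\langle\bar c,e_k\rangle^2e_k+O(\gamma^3)$. A signal $e_4$ has the column $e_4+O(\gamma^3)$. As long as the registers have tilts $O(\gamma^3)$, their columns are $O(\gamma^3)$ by Lemma 2(b).

For a labelled switch this gives $G=3\bar c\bar c^T+O(\gamma^3)$, so it stays within $O(\gamma^3)$ of its off axis. For the clock it gives
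$$G=\bar c_*\bar c_*^T+(H_1+H_2)e_4e_4^T+O(\gamma^3),$$
so $c_*'=e_4+O(\gamma^3)$.

All these positions are orthogonal to $e_0$ up to $O(\gamma^3)$. By Lemma 4 and induction along the update order, the registers and anchors do keep tilts $O(\gamma^3)$. ■

**Lemma 8.** *There is $\vartheta<1$ such that, near $\Phi^*$, each iteration has simple principal eigenvalues and multiplies the largest tilt from $\Phi^*$ by at most $\vartheta$.*

*Proof:* In $\Phi^*$, partners are distinct basis vectors, and each signal equals exactly one of its atoms. Call that atom its owner.

Suppose that all old and current tilts are at most $\delta$ when an atom is updated. By Lemma 2(b), the signals it does not own have columns $O(\delta)$. Lemma 4 gives $\theta'=P\theta+O(\delta^2)$, where $P$ is diagonal. The $l$-th entry of $P$ is the fraction of the owned weight whose partner is $e_l$ in $\Phi^*$.

Registers, anchors and labelled switches own a private signal. Each latch owns signals with partners both at $e_4$ and on an off axis. The clock owns signals with partners at $e_1$ and at $e_2$. So $\|P\|<1$ for every atom.

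Take $\vartheta<1$ larger than all these norms. For small $\delta$, the claim follows by induction along the update order. ■

### C. Simulation theorem

We can now state the main result.

**Theorem 2.** *For every $D\ge5$ and every two-counter machine, there are a noiseless training set of standard basis vectors of $\mathbb R^D$, a support with at most two atoms per signal, and nonempty open sets $\mathcal U_u$ of normalized dictionaries, $u\in\mathbb N^2$, with the following properties. Let $T\le\infty$ be the halting time on input $u$, and start K-SVD anywhere in $\mathcal U_u$.*

1. *The run is well conditioned, and every principal eigenvalue it meets is simple.*
2. *For all $t\le2T+1$, the SNR lies between 4.7 dB and 4.9 dB.*
3. *If $T=\infty$, then $\|\Phi_{t+1}-\Phi_t\|_F\ge1$ for all $t$, whatever the signs of the atoms.*
4. *If $T<\infty$, then the run converges to a global minimum, and $f_t\le C\vartheta^{2(t-2T)}$ for $t\ge2T+2$. The constants $C$ and $\vartheta<1$ do not depend on $u$.*

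*From $u$ one can compute a semialgebraic description of $\mathcal U_u$, and a rational matrix whose column normalization lies in $\mathcal U_u$.*

*Proof:* Fix $\gamma_0$ small enough for Lemma 6, and small enough that Lemma 7 leads into the neighborhood of Lemma 8.

Let $\mathcal U_u$ be defined by $C_0$. It is open and semialgebraic over $\mathbb Q$. It contains the dictionary with latches at $e_4$, switches and anchors at their nominal positions, and registers proportional to the rational vectors
$$e_0+\varepsilon_0\omega^{-i}s_j(q_0,0,u)\,e_{k(a)}.$$

By Lemma 6, $C_t$ holds for all $t\le2T+1$. Under $C_t$, each switch leaves the signal on one of its two axes unrepresented, and every other residual is $O(\gamma_t^3)$. Thus $f_t=9Q+1+O(\gamma_t^3)$. Since
$$3<\frac{27Q+4}{9Q+1}\le\frac{58}{19},$$
claim 2 holds for small $\gamma_0$.

If $T=\infty$, the clock moves between neighborhoods of $e_1$ and $e_2$ at every iteration, which gives claim 3. Claim 4 follows from Lemmas 7 and 8, since the error near $\Phi^*$ is at most a constant times the square of the largest tilt.

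At the start of every iteration, partners are orthogonal up to $O(\gamma_0^3)$, and each atom is within $O(\gamma_0^3)$ of one of its own signals. So the sub-dictionaries are nearly orthonormal, and $X_t$ contains an $M\times M$ submatrix equal to $I+O(\gamma_0^3)$. The eigenvalues are simple by Lemmas 6–8. This gives claim 1. ■

This agrees with Theorem 1. The eigenvalue gaps of the switches are positive at every update, but they tend to zero for as long as the machine runs.

## VII. Stopping rules and recovery rates

As in [1], call a run *successful* if its SNR reaches 250 dB, here with no limit on the number of iterations. The *recovery rate* is the probability of success from a normalized standard Gaussian dictionary. To define K-SVD from every starting point, ties are broken by taking the lexicographically largest unit principal eigenvector. Any rule that is semialgebraic over $\mathbb Q$ would do.

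**Theorem 3.** *There is one noiseless training set in $\mathbb R^5$, with a known support of at most two atoms per signal, for which the following hold.*

1. *Given a rational matrix, it is undecidable whether K-SVD started from its column normalization is successful. It is also undecidable whether the error tends to zero, and whether the dictionary converges.*
2. *No computable function of that matrix bounds the number of iterations that successful runs spend below 5 dB.*
3. *The recovery rate of K-SVD is not a computable real number.*

*Proof:* Apply Theorem 2 to a machine whose halting set is undecidable. On $\mathcal U_u$, each property in claim 1 is equivalent to $T<\infty$. A bound as in claim 2 would give a computable bound on $T$ for halting inputs, and hence decide halting.

For claim 3, identify a set of dictionaries with the set of matrices that normalize into it. Let $\mathcal S_t$ be the set from which success occurs by iteration $t$. It is semialgebraic over $\mathbb Q$, and quantifier elimination [19] computes a description of it.

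The Gaussian measure of such a set can be computed to any precision. Indeed, its boundary has measure zero, and one can enumerate the rational boxes contained in it and those contained in its complement.

Suppose that the recovery rate $P_\infty=\lim_t\mathbb P(\mathcal S_t)$ is computable. Given $u$, compute a rational $\delta$ with $0<\delta<\mathbb P(\mathcal U_u)$. Then search for a $t$ with $\mathbb P(\mathcal S_t)>P_\infty-\delta$. Such a $t$ exists and can be found by computing both sides with increasing precision.

If the machine halts on $u$, every point of $\mathcal U_u$ is successful. The successful points outside $\mathcal S_t$ have measure less than $\delta$, so $\mathcal U_u$ meets $\mathcal S_t$. If the machine does not halt, the two sets are disjoint. Quantifier elimination decides whether they meet, so it decides halting, a contradiction. ■

## VIII. Conclusion

Knowing the support does not make K-SVD predictable. With two atoms per signal it can carry out an arbitrary computation on a plateau, and leave that plateau exactly when the computation ends. The mechanism is the jump to a principal eigenvector, the same feature that gives K-SVD fewer fixed points than MOD. Well conditioned runs of MOD always converge, whereas those of K-SVD can move forever from an open set of initial dictionaries.

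These are worst-case results in exact arithmetic. The initial dictionary can be perturbed, but the training weights contain exact ties. The exact factorization also uses only part of the given support, as Problem 1 allows. We do not claim that the plateaus observed in [1] arise in this way.

Several questions remain. We do not know whether dimension 3 or 4 suffices, whether well conditioned runs of K-SVD converge for generic data, or whether the simulation can be adapted to supports recomputed by a pursuit algorithm.
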